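# Pricing Connected Components with Minimum Size Constraints: Non-uniform Hardness on Every Graph Class of Polynomial Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pricing problem for partitioning a graph into $k$ connected components of minimum size is studied. This problem is known to be $\mathcal{NP}$-hard when the reduction may choose the graph. Here the graph is prescribed. For every $\varepsilon>0$ there is $\delta>0$ such that, on every sufficiently large graph with $n$ nodes and treewidth at least $n^\varepsilon$, any 3-SAT formula with at most $n^\delta$ clauses can be encoded in the edge costs, the dual values, and the minimum size. The encoding takes polynomial time once a substructure, depending only on the graph, is supplied. Hence pricing is strongly $\mathcal{NP}$-hard under non-uniform reductions on every class of polynomially growing treewidth, with no closure assumption. Under a weak non-uniform form of the Exponential Time Hypothesis, a class admits pricing in time $2^{n^{o(1)}}$ if and only if its treewidth is $n^{o(1)}$.

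## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and positive edge costs $d$. Given integers $k,\alpha\ge2$ with $k\alpha\le n$, put $\beta=n-(k-1)\alpha$. A *column* is a set $S\subseteq V$ that induces a connected subgraph and satisfies $\alpha\le|S|\le\beta$. For dual values $(\pi_i)_{i\in V}$ and $\gamma$, the *pricing problem* asks for a column minimizing the reduced cost
$$\sum_{\{i,j\}\in E(S)}d_{ij}-\sum_{i\in S}\pi_i-\gamma ,$$
where $E(S)$ is the set of edges with both ends in $S$.

The problem arises in the column generation method of Cordero, Miniguano-Trujillo, Recalde, Torres, and Vaca [1] for partitioning $G$ into $k$ connected components with at least $\alpha$ nodes each. Their Theorem 1 states that it is $\mathcal{NP}$-hard, by a reduction from the Steiner Tree Problem that builds a subdivided graph. In an application, however, the network is given in advance. It is therefore natural to ask which networks make pricing hard.

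Firstly, hardness results for connected subgraph problems are available on particular classes. Garey and Johnson [2] proved that the Steiner Tree Problem is $\mathcal{NP}$-complete on grids. Hochbaum and Pathria [3] showed that finding a connected subgraph of given size and optimal node weight is hard in general and polynomial on trees. Bodlaender et al. [4] classified the node-weighted Steiner Tree Problem on classes with one forbidden induced subgraph. They also observed that treewidth governs the edge-weighted version on classes with finitely many forbidden induced subgraphs.

Concerning arbitrary families of large treewidth, Chandrasekaran, Srebro, and Harsha [5] proved a non-uniform hardness result for inference in graphical models. Faenza, Muñoz, and Pokutta [6] and Del Pia and Khajavirad [7] obtained counterparts for polynomial and binary quadratic optimization. These arguments pass to a grid minor by simulating edge deletions and contractions. Neither simulation carries over to pricing: an edge of negligible cost still provides connectivity, and a positive cost cannot reward two nodes for being selected together.

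On the structural side, Korhonen [8] proved that graphs of bounded degree and large treewidth contain large grids as induced minors, and Bonnet et al. [9] refined his technique using star forests. Without a degree bound this fails even for sparse graphs, as shown by the examples of Pohoata and Davies (see [9]). Chudnovsky, Hajebi, and Spirkl [10] studied *constellations*, which generalize these examples. Chudnovsky, Codsi, Fischer, and Lokshtanov [11] proved that graphs of bounded clique number excluding a fixed wall and a fixed complete bipartite graph as induced minors have subpolynomial treewidth; see [12] for an extension. A reduction on a prescribed graph needs obstructions whose size is polynomial in $n$, and it also needs control over their edges.

In this work, such obstructions are found in every sufficiently large graph of treewidth at least $n^\varepsilon$, and each of them is shown to encode an $\mathcal{NP}$-complete problem (Theorem 10). The reduction uses polynomially bounded integers and strictly positive edge costs, and it works for every $k$ up to a small power of $n$. Under a circuit lower bound for 3-SAT, this determines all graph classes on which pricing takes time $2^{n^{o(1)}}$ (Corollary 2). As in [1], the dual values are arbitrary input data. The value of $\alpha$ is chosen by the reduction. The obstruction is supplied as advice, and no polynomial algorithm for finding it is claimed.

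Section 2 fixes the notation and introduces an auxiliary formulation. Section 3 gives three reductions, and Section 4 proves that one of them always applies. The complexity results are derived in Section 5, and Section 6 contains closing remarks.

## 2 Notation and Formulations

Graphs are finite and simple, $[r]=\{1,\dots,r\}$, logarithms have base two, and $N[v]$ is the closed neighborhood of $v$. Two node sets are *anticomplete* if they are disjoint and no edge joins them. An *induced minor* is obtained by deleting nodes and contracting edges. A graph is *$r$-sparse* if every nonempty subgraph $J$ has fewer than $r|V(J)|$ edges. It is *$c$-degenerate* if every nonempty subgraph has a node of degree at most $c$. For a star forest $F$ in $G$, the graph $G/F$ results from contracting each star. Treewidth is denoted by $\operatorname{tw}$. Recall that $|E(J)|\le\operatorname{tw}(J)|V(J)|$, and that the $r\times r$ grid has treewidth $r$ for $r\ge2$.

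The following published results are used. They hold for absolute positive integer constants $\kappa$ and $C$ and all integers $r\ge2$.

* **(T1)** [13] A graph of treewidth at least $r^\kappa$ has the $r\times r$ grid as a minor. It also has a subgraph of maximum degree at most three and treewidth at least $r$. (The second statement follows from the first by taking a subdivided wall and enlarging $\kappa$.)
* **(T2)** [8] A graph of maximum degree at most $\Delta$ and treewidth at least $C(r^{10}+2^{\Delta^5})$ has the $r\times r$ grid as an induced minor.
* **(T3)** [14, 15] A graph of average degree at least $Cr^2$ contains a subdivision of $K_r$.

### 2.1 Selection problems

A node set $S$ is identified with its incidence vector $y$. A *selection problem* on a graph consists of lists of required nodes, excluded nodes, and forbidden edges, an integer $\alpha$ between $2$ and the number of nodes, and a function
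$$f(y)=c_0+\sum_i c_iy_i+\sum_{\{i,j\}\in E}c_{ij}y_iy_j,\qquad c_{ij}\ge0,$$
with polynomially bounded integer coefficients. A *solution* is a connected set $S$ with $|S|\ge\alpha$ and $f(S)\le0$ that contains all required nodes, no excluded node, and at most one end of each forbidden edge.

**Theorem 1.** *Let $k\ge2$ and $V_0\subseteq V$ with $|V_0|\le n/k$. A selection problem on $G[V_0]$ can be transformed in polynomial time into a pricing instance on $G$, with the same $\alpha$ and polynomially bounded integers $d_{ij}\ge1$, $\pi_i$, $\gamma$, such that a column of negative reduced cost exists if and only if the selection problem has a solution.*

*Proof.* Exclude all nodes outside $V_0$. Let $M$ be one plus the sum of the absolute values of the coefficients of $f$. Add to $f$ the term $M(1-y_i)$ for each required node, $My_i$ for each excluded node, and $My_iy_j$ for each forbidden edge. The resulting function $f'$ equals $f$ on sets that respect the three lists, and is positive on all other sets.

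Choose $d,\pi,\gamma$ so that the reduced cost of $S$ is $n^2f'(S)+|E(S)|-n^2$. Then every $d_{ij}\ge1$. Since $|E(S)|<n^2$, the reduced cost is negative exactly when $f'(S)\le0$. Such a set lies in $V_0$. Finally, $\alpha\le|V_0|\le n/k$ gives $\beta\ge n/k\ge|V_0|$, so the upper size bound holds automatically. ∎

### 2.2 Hub systems and frames

A *hub system* $(H,\mathcal P)$ consists of a family $\mathcal P$ of pairwise anticomplete induced paths and a nonempty set $H$ of nodes outside these paths, called *hubs*. An *incidence* is a pair $(h,P)\in H\times\mathcal P$ such that $h$ has a neighbor on $P$; in this case $h$ and $P$ are said to be adjacent. The *density* is the number of incidences divided by $|H|+|\mathcal P|$. The system is *simple* if $H$ is stable and every node of the paths has at most one neighbor in $H$.

A *frame of order $r\ge2$* is a simple hub system of the following form. Its hubs are partitioned into nonempty sets $A,H_1,\dots,H_r$. Its paths are $R$, $Q_1,\dots,Q_r$, and one path $W_e$ for each two-element set $e\subseteq[r]$. Moreover:

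* **(F1)** Every hub is adjacent to $R$.
* **(F2)** The last node of $Q_i$ has a neighbor in $A$, and the hubs adjacent to the other nodes of $Q_i$ are exactly those of $H_i$.
* **(F3)** The number of edges between $W_e$ and $A$ is even. The number of edges between $W_e$ and $H_i$ is odd if and only if $i\in e$.

## 3 Polynomial Reductions

A graph is said to *host* a family of instances of a decision problem if it has a substructure, called a *witness*, from which each instance can be transformed in polynomial time into an equivalent selection problem on that graph. Three kinds of witnesses are presented. The first one relies on the minimum size constraint, and it is obtained by a classical contraction argument of Mader.

**Theorem 2.** *If $G$ is not $r$-sparse, where $r\ge8Cp^2$ is an integer, then $G$ hosts the Clique Problem on graphs with $p$ nodes.*

*Proof.* Take a connected subgraph $J$ with at least $r|V(J)|$ edges. Let $B$ be a maximal nonempty connected set of $J$ whose contraction leaves a simple graph with at least $r$ times as many edges as nodes. Such a set exists because single nodes qualify. The set $N$ of neighbors of $B$ in $J$ is nonempty. Adding $v\in N$ to $B$ would remove one node and $1+\deg_{J[N]}(v)$ edges from the contracted graph. By maximality, $J[N]$ has minimum degree at least $r$.

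Thus $J[N]$ has a bipartite subgraph of average degree at least $r/2$, which contains a subdivision of $K_{2p}$ by (T3). At least $p$ branch nodes lie on the same side. They give a subdivision of $K_p$ in which each edge $e$ becomes a path of even length $2\ell_e$. This subdivision and $B$ form the witness.

Let $X$ be a graph with $p$ nodes in which a clique of size $q$ is sought. It can be assumed that $q\ge4$ and $|E(X)|\ge\binom q2$, since other instances are decided directly. Let $X^*$ be the subdivision of $X$ inside the witness. Require $B$, exclude all nodes outside $B\cup V(X^*)$, and forbid all edges of $X^*$. Every set $S$ respecting these lists is connected, because $V(X^*)\subseteq N$.

Let $Z$ be the set of branch nodes outside $S$. The maximum number of inner nodes that can be selected on the path of $e\in E(X)$ is $\ell_e$ if $e\subseteq Z$, and $\ell_e-1$ otherwise. Hence the largest size of $S$ for a given $Z$ is
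$$\nu+|E(X[Z])|-|Z|,\qquad\text{where }\ \nu=|B|+p+\sum_{e\in E(X)}(\ell_e-1).$$
Put $\alpha=\nu+\binom q2-q$ and $f=|Z|-q$. Then $2\le\alpha\le\nu+|E(X)|\le|B|+|V(X^*)|$. Since $\binom j2-j<\binom q2-q$ for $0\le j<q$, a solution exists exactly when some set $Z$ is a clique of size $q$. ∎

The second witness relies on connectivity alone.

**Theorem 3.** *If $G$ has the $(2p-1)\times(2p-1)$ grid as an induced minor, then $G$ hosts the unweighted Steiner Tree Problem on the $p\times p$ grid $\Gamma$.*

*Proof.* The graph obtained by subdividing each edge of $\Gamma$ once is an induced subgraph of the larger grid, and hence an induced minor of $G$. Let $B_x$, for $x\in V(\Gamma)$, and $B_e$, for $e\in E(\Gamma)$, be its branch sets. For each edge $e=\{x,x'\}$, replace $B_e$ by a shortest path in $G[B_e]$ from a neighbor of $B_x$ to a neighbor of $B_{x'}$. The first node $v_e$ of this path is its only node adjacent to $B_x$.

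Consider at least two terminals and a bound $b$ on the number of edges. Require $B_x$ for each terminal $x$, exclude all nodes outside the branch sets, and put $\alpha=2$ and $f=\sum_e y_{v_e}-b$. The branch sets of the nodes and edges of a Steiner tree with at most $b$ edges form a solution. Conversely, a path of $G[S]$ that passes between $B_x$ and $B_{x'}$ through $B_e$ uses $v_e$. Therefore, for any solution $S$, the at most $b$ edges $e$ with $v_e\in S$ connect the terminals. ∎

The third witness combines connectivity with edge costs. Each path $W_e$ tests the parity of the number of its contacts with selected hubs.

**Theorem 4.** *If $G$ contains a frame of order $r$, then $G$ hosts the Vertex Cover Problem on graphs with $r$ nodes.*

*Proof.* Let $X$ be a graph on $[r]$, and let $b\le r$ be the bound on the cover. Put $\alpha=2$ and require $R$ and $A$. Exclude all nodes outside the frame and all paths $W_e$ with $e\notin E(X)$.

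For a node $v$ on a path of the frame, put $z_v=y_h$ if $v$ is adjacent to a hub $h$, and $z_v=0$ if it is adjacent to none. Call $v$ *live* if $z_v=1$. A *run* is a maximal selected subpath of some $Q_i$ or $W_e$. By (F1), a set respecting the lists is connected if and only if every run contains a live node. Only such sets are considered below.

Let $q_i$ be the first node of $Q_i$, and let $Q_i^-$ be $Q_i$ without its last node. Define
$$g_i=|H_i|(1-y_{q_i})-\sum_{h\in H_i}y_h+(|H_i|+1)\sum_{v\in Q_i^-}y_vz_v .$$
If the last sum is positive, then $g_i\ge1$. Suppose that it vanishes. If $y_{q_i}=0$, then $g_i$ counts the unselected hubs of $H_i$. If $y_{q_i}=1$, the run of $q_i$ must reach the last node of $Q_i$, so no hub of $H_i$ is selected and $g_i=0$. Hence $g_i\ge0$, and equality forces $y$ to be constant on $H_i$. Equality is attained by selecting all of $H_i$ and none of $Q_i$, or the reverse.

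For $e\in E(X)$ write $W_e=v_1\cdots v_\ell$, put $y_{v_0}=y_{v_{\ell+1}}=0$, and define
$$g_e=\sum_{j=1}^{\ell}\big(y_{v_j}z_{v_j}-y_{v_j}+y_{v_j}y_{v_{j+1}}\big)+\sum_{j=0}^{\ell}(1-y_{v_j})(1-y_{v_{j+1}})+\sum_{j=1}^{\ell}(1-y_{v_j})(1-z_{v_j}).$$
The first sum is the number of selected live nodes minus the number of runs on $W_e$. Thus all three sums are nonnegative. Let $L_e$ be the number of live nodes of $W_e$. Three facts follow.

1. If $g_e=0$, then both ends of $W_e$ are selected, each run has exactly one live node, and consecutive runs are separated by a single node, which is live. Hence $L_e$ is odd.
2. If $L_e$ is odd, selecting all of $W_e$ except the live nodes numbered $2,4,\dots,L_e-1$ gives $g_e=0$.
3. If $L_e$ is even and positive, selecting all of $W_e$ except the live nodes numbered $2,4,\dots,L_e-2$ gives $g_e=1$.

Let $\xi_i$ be the variable of one fixed hub of $H_i$, and put
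$$f=\sum_{i\in[r]}\xi_i-b+(r+1)\sum_{e=\{i,j\}\in E(X)}(g_e+1-\xi_i-\xi_j)+r^3\sum_{i\in[r]}g_i .$$
All quadratic terms correspond to edges of $G$ and have nonnegative coefficients.

Suppose that $f\le0$. Since $r^3>r+(r+1)\binom r2$, every $g_i$ vanishes. Then (F3) gives $L_e\equiv\xi_i+\xi_j\pmod 2$ for $e=\{i,j\}$. By fact 1, each term $g_e+1-\xi_i-\xi_j$ is nonnegative, and it is positive if $\xi_i=\xi_j=0$. As $b\le r$, all these terms vanish. So $\{i:\xi_i=1\}$ is a cover of size at most $b$.

Conversely, given such a cover, select $H_i$ for each $i$ in the cover and $Q_i$ for every other $i$. For $e\in E(X)$, (F3) shows that $L_e$ is odd if exactly one end of $e$ is in the cover, and even and positive if both are. Facts 2 and 3 complete the selection to a solution. ∎

## 4 Unavoidable Structures

In this section, every graph of polynomial treewidth is shown to contain one of the three witnesses, of polynomial order. All graphs have at most $n$ nodes. In statements involving $\varepsilon$, the number $n$ is sufficiently large in terms of $\varepsilon$.

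### 4.1 Dense hub systems

The first step is a routing that minimizes an exponential congestion potential, a standard device for multicommodity flows.

**Theorem 5.** *If $G$ has the $t\times t$ grid as a minor, then there are nodes $v_1,\dots,v_t$ and induced paths $P_{ij}$ from $v_i$ to $v_j$, for $(i,j)\in[t]^2$, with the following properties. If $\lambda(v)$ is the number of pairs $(i,j)$ with $v\in P_{ij}$, then*

1. *$\lambda(v)\le t\log(4n)$ for every node $v$;*
2. *on each path $P_{ij}$, every node $u$ of $G$ has at most four neighbors $v$ with $\lambda(v)\ge\lambda(u)$.*

*Proof.* Choose $v_i$ in the branch set of the grid node $(i,i)$. Routing $P_{ij}$ within row $i$ and column $j$ gives $\lambda\le2t$ everywhere. Put $b=2^{1/t}$. Among all systems of paths with these ends, take one minimizing $\sum_v b^{\lambda(v)}$. The minimum is at most $4n$, which proves the first property. The paths are induced, since a shortcut would decrease the sum.

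Suppose that $u$ has five neighbors on $P_{ij}$ as in the second property. Then $u\notin P_{ij}$. Rerouting through $u$, from the first of these neighbors to the last, changes the sum by at most $(b-1)b^{\lambda(u)}-3(b-1)b^{\lambda(u)-1}$. This is negative because $1<b\le2$, a contradiction. ∎

**Theorem 6.** *For every $\varepsilon>0$ there are $\theta>0$ and an integer $c$ such that every $n^\theta$-sparse graph $G$ with $\operatorname{tw}(G)\ge n^\varepsilon$ contains one of the following:*

1. *a hub system of density at least $n^\theta$;*
2. *a $c$-degenerate induced subgraph $G'$ with $\operatorname{tw}(G'/F)\ge n^\theta$ for every star forest $F$ in $G'$, including the empty one.*

*Proof.* Put
$$t=\lfloor n^{\varepsilon/\kappa}\rfloor,\qquad L=\lceil8\kappa/\varepsilon\rceil,\qquad M=t^{1/(8L)},\qquad\theta=1/(20L^2).$$
Then $t^{L/4}\ge n$, and hence $t^{1/40}\ge n^{2\theta}$ and $\sqrt M\ge n^{5\theta}$. By (T1), Theorem 5 applies and $t^2\le n$.

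The pairs $(i,j)\in[t]^2$ are called *colors*. A node $v$ *sees* a color if the corresponding path meets $N[v]$. For $0\le j\le L$, let $B_j$ be the set of nodes that see at least $t^{7/4}M^j$ colors.

One observation is used twice. Suppose that some colors are chosen, that every node of an induced subgraph $G'$ lies on a path of a chosen color, and that every node of $G'$ sees at most $c_0$ chosen colors. Then:

(∗) *$G'$ is $4c_0$-degenerate, and every star or single node of $G'$ meets the paths of at most $c_0$ chosen colors.*

Indeed, in any subgraph of $G'$, a node minimizing $\lambda$ has degree at most $4c_0$ by Theorem 5. The second assertion holds because a star lies in the closed neighborhood of its center.

*Case 1: $|B_L|\le t^{1/2}$.* Let $X$ be the $g\times g$ grid with $g=\lfloor t^{1/40}\rfloor$, and orient its at most $2t^{1/20}$ edges arbitrarily. Choose $\varphi:V(X)\to[t]$ uniformly at random, and give the edge $(x,x')$ the color $(\varphi(x),\varphi(x'))$. Each edge receives a uniform color, and the colors on a matching are independent.

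The probability that the path of some edge meets $B_L$ is at most $2t^{1/20}\cdot t^{-1/2}\log(4n)=o(1)$. A node outside $B_L$ sees a uniform color with probability less than $t^{-1/8}$. So it sees the colors of $c_1$ or more edges of a given matching with probability at most $(2t^{1/20-1/8})^{c_1}$. This is at most $n^{-2}$ for a suitable $c_1=c_1(\varepsilon)$. The edges of $X$ split into four matchings. Hence, for some $\varphi$, all chosen paths avoid $B_L$, and every node outside $B_L$ sees the colors of at most $c_0=4c_1$ edges of $X$.

Let $G'$ be induced by the chosen paths. It is $4c_0$-degenerate by (∗). Take a tree decomposition of $G'/F$ of width $\omega$. Replace each bag by the ends of those edges of $X$ whose paths, after contraction, meet the bag. The paths of the edges at $x$ all contain $v_{\varphi(x)}$, so the result is a tree decomposition of $X$. Each star or single node meets the paths of at most $c_0$ edges, and therefore $g+1\le2c_0(\omega+1)$. This gives $\omega\ge n^\theta$, which is the second outcome.

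*Case 2: $|B_L|>t^{1/2}$.* Since $|B_0|\le n\le t^{L/4}$, there is $j<L$ with $|B_j|\le t^{1/4}|B_{j+1}|$. Put $H=B_{j+1}$ and $K=t^{7/4}M^j$, and note that $|H|>t^{1/2}$. Deleting $B_j$ breaks each path into *pieces*. Pieces inherit the color of their path, and pieces of different colors are counted separately. Their number is at most
$$t^2+|B_j|\,t\log(4n)\le2t^{3/2}|H|.$$

There are at least $KM|H|$ pairs formed by a node $h\in H$ and a color seen by $h$. By sparsity of $G[B_j]$, the number of these pairs whose path meets $N[h]\cap B_j$ is at most
$$(1+2n^\theta)|B_j|\,t\log(4n)\le3t^{3/2}\log(4n)|H|\le KM|H|/2 .$$
So there are at least $KM|H|/2$ incidences between $H$ and the pieces.

Choose each color independently with probability $1/(K\sqrt M)$. Let $p$ be the number of pieces of chosen colors, and let $I$ be the number of their incidences with $H$. Then $\mathbb E[p]\le|H|$ and $\mathbb E[I]\ge\sqrt M|H|/2$. Thus
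$$Y=I-\sqrt M\,(|H|+p)/8$$
has expectation at least $1$, while $Y\le n^3$ always. The probability that some node outside $B_j$ sees more than $c_0$ chosen colors is at most $nM^{-c_0/2}\le n^{-4}$, for a suitable $c_0=c_0(\varepsilon)$. Fix a choice for which this does not happen and $Y>0$.

Let $G'$ be induced by the chosen pieces, so that (∗) applies. If the second outcome fails, some $G'/F$ has a rooted tree decomposition of width $\omega<n^\theta$. The bags meeting the image of a chosen piece $P$ form a subtree $T_P$. Order the chosen pieces by nonincreasing depth of the top bag of $T_P$. If a later piece $P'$ is not anticomplete to $P$, then $T_{P'}$ intersects $T_P$ and hence contains its top bag. By (∗), the colors of all such pieces $P'$ belong to a set $\mathcal C_P$ of size at most $b=c_0(\omega+1)$.

Retain each chosen color independently with probability $1/(2b)$. Keep $P$ if its color is retained and no other color of $\mathcal C_P$ is retained. This has probability at least $1/(4b)$. Kept pieces of different colors are anticomplete by construction. Pieces of the same color are anticomplete because their path is induced. In some outcome at least $I/(4b)$ incidences are kept. This yields a hub system of density at least $\sqrt M/(32b)\ge n^\theta$. ∎

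The second outcome is now iterated. The argument follows the contraction technique of [8], applied to star forests as in [9]. Theorem 6 takes the place of the bound on the size of the stars that is needed there.

**Theorem 7.** *For every $\varepsilon>0$ there is $\theta>0$ such that every $n^\theta$-sparse graph $G$ with $\operatorname{tw}(G)\ge n^\varepsilon$ contains a hub system of density at least $n^\theta$, or has a square grid of side at least $n^\theta$ as an induced minor.*

*Proof.* Theorem 6 is applied to a sequence of induced subgraphs. The number of applications and all exponents involved depend only on $\varepsilon$, and $\theta$ is taken below all of them. It can thus be assumed that the second outcome occurs each time.

The first application gives a $c$-degenerate induced subgraph $G_0$ with $\operatorname{tw}(G_0)\ge n^{\varepsilon_0}$, where $\varepsilon_0>0$. Its edges split into $c$ forests, and hence into star forests $F_1,\dots,F_{2c}$. Induced subgraphs $G_0\supseteq G_1\supseteq\dots\supseteq G_{2c}$ are constructed so that $\operatorname{tw}(G_i)\ge n^{\varepsilon_i}$ with $\varepsilon_i>0$, and the restriction of $F_i$ to $G_i$ has maximum degree at most three.

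Apply Theorem 6 to $G_{i-1}$ to obtain $G'$, and let $F$ be the restriction of $F_i$ to $G'$. Nodes not covered by $F$ are regarded as one-node stars. By (T1), $G'/F$ has a subgraph $Z$ of maximum degree at most three and treewidth at least $n^{\varepsilon_i}$, for a suitable $\varepsilon_i>0$. Represent each edge of $Z$ by an edge of $G'$. Let $G_i$ be induced by the ends of these edges and the centers of the stars that are nodes of $Z$. Then $Z$ is a minor of $G_i$, and each star keeps at most three leaves.

The graph $G_{2c}$ has maximum degree at most $6c$, which is a constant. By (T2), it has a square grid of side at least $n^{\varepsilon_{2c}/11}$ as an induced minor. ∎

### 4.2 Construction of a frame

The next bound uses the sampling argument of Clarkson and Shor [16].

**Theorem 8.** *Suppose that the $r\times r$ grid is not an induced minor of $G$, where $r\ge2$, and put $w=r^\kappa$. Let $(H,\mathcal P)$ be a hub system in which $H$ is stable and each path is adjacent to at most $a\ge2$ hubs. Join two hubs whenever they are adjacent to a common path. The resulting graph on $H$ is $6wa$-degenerate.*

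*Proof.* Let $J$ be a subgraph of this graph, and assign to each edge of $J$ a path adjacent to both ends. Sample the nodes of $J$ independently with probability $1/a$. An edge *survives* if its ends are exactly the sampled hubs adjacent to its path. This has probability at least $a^{-2}(1-1/a)^{a-2}\ge1/(3a^2)$.

Let $J'$ consist of the sampled nodes and the surviving edges. Distinct surviving edges have distinct paths. Contracting these paths shows that $J'$, with every edge subdivided once, is an induced minor of $G$. Consequently every minor of $J'$ is an induced minor of $G$. By (T1), $\operatorname{tw}(J')<w$, so $|E(J')|\le w|V(J')|$. Taking expectations gives $|E(J)|\le3wa|V(J)|$. ∎

**Theorem 9.** *Let $r\ge\max\{300,\,2+\log n\}$ be an integer and put $w=r^\kappa$. Suppose that $G$ is $r$-sparse and does not have the $r\times r$ grid as an induced minor. If $G$ contains a hub system of density at least $w^{40}$, then it contains a frame of order $r$.*

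*Proof.* Let $(H,\mathcal P)$ be the hub system, and put
$$a=w^{22},\quad D=w^{13},\quad u=w^7,\quad s=w^4,\quad\rho=\frac1{2w^2},\quad m=\binom r2 .$$

*Step 1: a simple system.* Let $Z$ be the set of path nodes with more than $2r$ neighbors in $H$. The number of edges between $Z$ and $H$ is at least $2r|Z|$ and less than $r(|Z|+|H|)$. So $|Z|\le|H|$, and there are at most $2r|H|$ such edges. Deleting $Z$ creates at most $|H|$ additional paths and loses at most $2r|H|$ incidences. The density drops by a factor of at most $3$.

The graph $G[H]$ is $2r$-colorable. Keep only the color class with most incidences, so that $H$ becomes stable.

Next, say that two hubs *conflict* if they have a common neighbor on a path. Split the path nodes into two stable sets, and apply Theorem 8 to each of them, regarded as a family of one-node paths. The conflict graph is a union of two $12wr$-degenerate graphs, and is therefore $49wr$-colorable. Again keep the class with most incidences. The system is now simple. Since $3\cdot2r\cdot49wr\le w^4$, its density is at least $w^{36}\ge(a+1)D$.

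*Step 2: many paths on few hubs.* On each path, repeatedly cut off the shortest initial segment adjacent to exactly $a$ hubs, and discard the next node. A path adjacent to $j$ hubs yields more than $j/(a+1)-1$ segments. In total, there are at least $D|H|$ pairwise anticomplete segments.

Apply Theorem 8 to the segments, and order $H$ so that each hub has at most $6wa$ later neighbors in the resulting graph. Some hub is the earliest hub of at least $D$ segments. Let $\mathcal W$ consist of $D$ of these. Together they are adjacent to at most $6wa+1\le w^2a$ hubs.

Call a hub *popular* if it is adjacent to at least $\rho D$ members of $\mathcal W$. The other hubs account for at most $w^2a\rho D=aD/2$ of the $aD$ incidences with $\mathcal W$. So the number of triples $(h,R,Q)$, where $h$ is popular and adjacent to distinct $R,Q\in\mathcal W$, is at least
$$\frac{aD}{2}(\rho D-1)\ge\frac{a\rho D^2}{4}.$$
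Fix distinct $R,Q\in\mathcal W$ and a set $U$ of at least $a\rho/4=w^{20}/8$ popular hubs adjacent to both.

*Step 3: disjoint groups of hubs.* It is claimed that, after removing some hubs from $U$, there are $s$ pairwise anticomplete subpaths of $Q$ whose neighborhoods in $U$ are pairwise disjoint and have more than $2u$ elements each.

Maintain a partition of $Q$ into intervals, starting with single nodes, and proceed in phases. At the start of a phase, each interval is adjacent to at most $4u$ hubs of $U$. An interval is *rich* if it is adjacent to more than $2u$ hubs of the current set $U$.

While rich intervals exist, take a maximal family of them with pairwise disjoint neighborhoods in $U$. If it has at least $2s$ members, taking every second member along $Q$ proves the claim. Otherwise remove their at most $8su$ hubs from $U$. By maximality, every rich interval loses a hub, so no interval is rich after at most $2u$ rounds. Then merge consecutive intervals in pairs and start the next phase.

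If the claim is never reached, then $Q$ is a single interval that is not rich after at most $2+\log n\le w$ phases. The original set $U$ would have at most $16su^2w+2u\le18w^{19}<w^{20}/8$ elements, a contradiction.

Let $Q_1,\dots,Q_s$ be the subpaths obtained. List the hubs of $U$ adjacent to $Q_i$ in order of first appearance along $Q_i$. Let $U_i$ consist of the first $u$ of them, and $U_i'$ of the next $u$.

*Step 4: one path for each pair of groups.* A member of $\mathcal W$ *serves* $i\in[s]$ if it is adjacent to at least $\rho u/2$ hubs of $U_i$. By popularity, there are at least $\rho Dsu$ incidences between $\mathcal W$ and $\bigcup_iU_i$. Hence there are at least $\rho Ds/2$ pairs $(P,i)$ in which $P$ serves $i$. It follows that at least $\rho D/4$ paths each serve at least $\rho s/4\ge r$ indices.

Call a pair of indices *thin* if fewer than $m+2$ paths serve both. At most $(m+2)s^2\le w^{10}<\rho D/4$ paths serve both indices of some thin pair. So some path serves $r$ indices among which no pair is thin. Rename these indices $1,\dots,r$. For the $m$ pairs $e\subseteq[r]$, choose greedily distinct paths $P_e\in\mathcal W\setminus\{R,Q\}$ such that $P_e$ serves both elements of $e$.

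*Step 5: parities.* For a position $x$ on $P_e$ and $l\in[r]$, define $p_e^l(x)\in\mathbb F_2^{U_l}$ as follows. Its coordinate $h$ is the parity of the number of neighbors of $h$ among the first $x$ nodes of $P_e$.

For $i\in e$, let $X_e^i$ be the set of positions at which some hub of $U_i$ appears on $P_e$ for the first time. Then $|X_e^i|\ge\rho u/2=w^5/4$. The vectors $p_e^i(x)$, for $x\in X_e^i$, are linearly independent, since each has a $1$ in a coordinate where all earlier ones vanish.

For each $e=\{i,j\}$ choose $x\in X_e^i$ and $x'\in X_e^j$ uniformly, with all choices independent. The system is simple, so $x\ne x'$. Let $W_e$ be the subpath of $P_e$ on the positions $\min(x,x')+1,\dots,\max(x,x')$. The vector
$$b_e^l=p_e^l(x)+p_e^l(x')$$
records the parity of the number of edges between $W_e$ and each hub of $U_l$.

Fix all choices except $x$. If $b_e^i$ lies in the span of the vectors $b_{e'}^i$ with $e'\ne e$, then $p_e^i(x)$ lies in a fixed subspace of dimension at most $m$. This happens for at most $m$ values of $x$, and so with probability at most $4m/w^5$. The same holds for $j$ and $x'$. There are $2m$ such events and $8m^2<w^5$, so some choice avoids all of them.

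Consequently, for each $i\in[r]$ and each $e\ni i$, some linear functional on $\mathbb F_2^{U_i}$ equals $1$ at $b_e^i$ and $0$ at all $b_{e'}^i$ with $e'\neq e$. The sum of these functionals over $e\ni i$ equals $1$ at $b^i_{e'}$ exactly when $i\in e'$. This functional is the sum of the coordinates in some nonempty set $H_i\subseteq U_i$. Thus $H_i$ satisfies (F3).

Since $|U_i'|=u>m$, linear dependence gives a nonempty set $A_i\subseteq U_i'$ with an even number of edges to every $W_e$. Put $A=A_1\cup\dots\cup A_r$, which completes (F3). Discard all hubs outside $A\cup H_1\cup\dots\cup H_r$, and end each $Q_i$ at its first node with a neighbor in $A_i$. All hubs of $H_i$ appear before that node, and Step 3 ensures that $Q_i$ is adjacent to no remaining hub outside $H_i\cup A_i$. So (F2) holds. Finally, (F1) holds because all remaining hubs belong to $U$. ∎

**Corollary 1.** *For every $\varepsilon>0$ there is $\eta>0$ such that, for large $n$ and $r=\lfloor n^\eta\rfloor$, every graph with at most $n$ nodes and treewidth at least $n^\varepsilon$ is not $r$-sparse, or has the $r\times r$ grid as an induced minor, or contains a frame of order $r$.*

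*Proof.* Take $\theta$ from Theorem 7 and put $\eta=\theta/(40\kappa)$. If the first two alternatives fail, Theorem 7 gives a hub system of density at least $n^\theta\ge r^{40\kappa}$, and Theorem 9 applies. ∎

## 5 Computational Complexity

The main result is obtained by combining the two previous sections.

**Theorem 10.** *For every $\varepsilon>0$ there are $\delta>0$ and a polynomial time algorithm with the following property. Every sufficiently large graph $G$ with $n$ nodes and $\operatorname{tw}(G)\ge n^\varepsilon$ has a witness of polynomial size, depending only on $G$ and $\varepsilon$. Given $G$, its witness, an integer $2\le k\le n^\delta$, and a 3-SAT formula with at most $n^\delta$ clauses, the algorithm returns polynomially bounded integers*
$$2\le\alpha\le n/k,\qquad d_{ij}\ge1\ \ (\{i,j\}\in E),\qquad\pi_i\ \ (i\in V),\qquad\gamma,$$
*such that $G$ has a column of negative reduced cost if and only if the formula is satisfiable.*

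*Proof.* Put $t=\lfloor n^{\varepsilon/(2\kappa)}\rfloor$. By (T1), $G$ has the $t^2\times t^2$ grid as a minor, and hence $t^2$ disjoint models of the $t\times t$ grid. The node set $V_0$ of the smallest one satisfies $|V_0|\le n/t^2$ and $\operatorname{tw}(G[V_0])\ge t\ge n^{\varepsilon/(3\kappa)}$.

Apply Corollary 1 to $G[V_0]$, obtaining $r=\lfloor n^\eta\rfloor$. By Theorem 2, 3, or 4, the graph $G[V_0]$ hosts all instances on at most $r^{1/3}$ nodes of one of three problems: Clique, unweighted Steiner Tree on square grids, or Vertex Cover. Smaller instances are handled by adding isolated nodes or by using a subgrid. The witness of $G$ consists of $V_0$ and the corresponding witness in $G[V_0]$.

The three problems are $\mathcal{NP}$-complete [2, 17]. Choose $\delta>0$ so small that $n^\delta\le t^2$ and that fixed reductions from 3-SAT map formulas with at most $n^\delta$ clauses to instances on at most $r^{1/3}$ nodes. The formula is thus transformed into a selection problem on $G[V_0]$. Since $|V_0|\le n/k$, Theorem 1 finishes the proof. ∎

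On complete graphs, balanced complete bipartite graphs, and square grids, witnesses can be written down directly. There the theorem gives ordinary strong $\mathcal{NP}$-hardness, so Theorem 1 of [1] is a special case.

The freedom to choose $\alpha$ cannot simply be dropped. On complete bipartite graphs with $\alpha=k=2$, pricing is polynomial. Indeed, once an edge inside the column and two nodes outside it are fixed, connectivity and the size bounds hold automatically. Complementing the variables on one side then turns the problem into a minimum cut problem.

The complementary upper bound is a standard dynamic program, included for completeness.

**Theorem 11.** *The pricing problem can be solved with $2^{O(\omega\log\omega)}n^{O(1)}$ arithmetic operations, where $\omega=\operatorname{tw}(G)+2$.*

*Proof.* Compute a nice tree decomposition of width $O(\omega)$ in time $2^{O(\omega)}n$ [18]. Guess a node of an optimal column and add it to every bag. For each bag, consider the sets $S$ of nodes occurring in its subtree that contain the guessed node and whose components all meet the bag. Record the intersection of $S$ with the bag, the partition of this intersection by components, and $|S|$. Two sets with the same record have the same completions to a column, and each completion adds the same cost to both. So only a cheapest set is kept for each of the $2^{O(\omega\log\omega)}n$ records. The table of a bag is obtained from those of its children by trying all records or pairs of records. ∎

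For a class $\mathcal G$ of graphs, let $\tau(n)$ be the largest treewidth of a member with at most $n$ nodes. The last part of the next result assumes a weak non-uniform form of the Exponential Time Hypothesis:

**(H)** There is $c>0$ such that, for all large $m$, every circuit deciding 3-SAT on formulas with $m$ clauses has size at least $2^{m^c}$.

**Corollary 2.** *Let $\mathcal G$ be any class of graphs.*

1. *If $\tau(n)=n^{o(1)}$, then pricing on $\mathcal G$ can be solved in time $2^{n^{o(1)}}$ times a polynomial in the input length.*
2. *If $\tau(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then for every fixed $k\ge2$, deciding whether a column of negative reduced cost exists is strongly $\mathcal{NP}$-hard on $\mathcal G$ under non-uniform polynomial time reductions. In particular, it has no polynomial algorithm unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.*
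3. *Under (H), the running time in part 1 is attainable if and only if $\tau(n)=n^{o(1)}$.*

*Proof.* Part 1 follows from Theorem 11.

For part 2, take $\delta$ from Theorem 10. For formulas with $m$ clauses, where $m$ is large, put $N=\lceil m^{1/(\varepsilon\delta)}\rceil$. Some member of $\mathcal G$ has $n\le N$ nodes and treewidth at least $N^\varepsilon\ge n^\varepsilon$. Then $n\ge N^\varepsilon$, so $n^\delta\ge m$. This graph and its witness serve as advice for the reduction of Theorem 10.

For part 3, suppose that $\tau(n)$ is not $n^{o(1)}$. Then, for some $\varepsilon>0$, the class contains arbitrarily large graphs with $n$ nodes and treewidth at least $n^\varepsilon$. Fix such a graph and its witness, and put $m=\lfloor n^\delta\rfloor$. An algorithm as in part 1, composed with Theorem 10, gives circuits of size $2^{m^{o(1)}}$ for 3-SAT with $m$ clauses. This happens for infinitely many $m$, contradicting (H). ∎

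## 6 Conclusions

The $\mathcal{NP}$-hardness of the pricing problem was extended, by means of non-uniform reductions, to every class of graphs with polynomially growing treewidth. Three structures account for the hardness: dense subgraphs, induced grid minors, and frames. Under (H), no restriction on the graph alone permits exact pricing in time $2^{n^{o(1)}}$ unless it forces subpolynomial treewidth.

Two questions remain open. The first is whether a witness can always be found in polynomial time, which would make the reductions uniform on classes whose members can be generated efficiently. The second is to locate the boundary of polynomial time solvability among classes of unbounded but subpolynomial treewidth.
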